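# A Short Proof that State Merging Learns Preference Automata from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference over temporal goals can be encoded by a Preference Deterministic Finite Automaton (PDFA), whose states carry partially ordered ranks. Rahmani and Fu proposed a state-merging algorithm that infers a PDFA from pairwise comparisons of words. Their main theorem states that, on a characteristic sample, the algorithm returns the canonical PDFA in polynomial time. We give a short, self-contained proof for the same algorithm under the same hypotheses. The proof has a single invariant: words that have been merged reach the same state of the target. It needs no description of the intermediate automata and no case analysis of the merges forced by determinization. It also yields a slightly sharper time bound.

*Key words:* Automata learning; Preference elicitation; State merging

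## 1 Introduction

An autonomous system that acts for a person needs to know which outcomes that person prefers. In sequential tasks the outcomes are sequences of events, and some of them may be incomparable. Preference automata [9] represent such preferences in a form that a planner can use.

Users can rarely write down such an automaton, but they can compare behaviors. The supervisor of a delivery robot, for instance, can watch two routes and report that one is better, that they are equally good, or that they cannot be compared. Rahmani and Fu [8] studied how to recover the automaton from such answers. They showed that deciding whether a small consistent PDFA exists is NP-complete. Their main result [8, Theorem 3] is that state merging nevertheless finds the canonical PDFA in polynomial time when the sample is *characteristic*.

Their proof takes six lemmas and a corollary. It matches the states, the transitions and the ranks of the output with those of the target in turn, and it uses a variant of the algorithm that postpones determinization. We instead group the prefixes of the sample by the target state they reach, and show that the algorithm never merges across this partition.

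**Related work.** Identification from characteristic data goes back to Gold [5]. The algorithm of [8] extends RPNI, due to Oncina and García [7]. From the analysis of RPNI we take shortest prefixes, the nucleus, and the observation that the algorithm only ever compares a word of the first kind with a word of the second. Dupont, Miclet and Vidal [3] describe regular inference as a search among partitions of the prefix tree, one of which yields the target. We adopt that viewpoint.

The closest analysis for automata with outputs is that of Giantamidis and Tripakis [4] for Moore machines. It follows red, blue and unmarked states through merges, promotions and forced merges. Habermehl and Loulergue [6] use a red–blue argument for symbolic automata. Bohn and Löding [1, 2] recast the algorithm so that it inserts transitions instead of merging states. The principle that a step agreeing with the target cannot fail the consistency test is familiar from this literature. Our notion of conflict is the apartness relation of Vaandrager et al. [10].

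The simplification here comes from stating that principle as refinement of partitions. It then covers all forced merges at once, and it is the only fact that must be carried from one round to the next. Specifically:

- We reduce the behavior of a merge, including its determinization, to one elementary lemma (Section 3).
- We prove the theorem of [8] from a single invariant, without using any result of the works above (Section 4).
- We derive the running time from the same argument, with no special data structure (Section 4).

Section 5 traces an example, and Section 6 concludes.

## 2 Preliminaries

**Notations.** Let $\Sigma$ be a finite nonempty alphabet, $\epsilon$ the empty word, and $\mathrm{Pref}(L)$ the set of prefixes of words in $L$. Words are ordered by $<$, first by length and then alphabetically. This is the order called lexicographical in [8]; see Example 4 there. It is a well-order, and for every letter $a$ we have $v<va$, and $x\le v$ implies $xa\le va$. A partition $\pi$ *refines* a partition $\theta$ if every block of $\pi$ lies in a block of $\theta$.

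The model and the problem are those of [8].

**Definition 1.** A *PDFA* is a tuple $\mathcal A=\langle Q,\Sigma,\delta,q_0,O,\succeq,\lambda\rangle$. It consists of a finite state set $Q$, a transition function $\delta:Q\times\Sigma\to Q$, an initial state $q_0$, a partially ordered set $(O,\succeq)$ of *ranks*, and a surjection $\lambda:Q\to O$.

Write $\varphi(w)=\delta(q_0,w)$ for the state reached by $w$. The PDFA encodes the preorder in which $w\succeq u$ iff $\lambda(\varphi(w))\succeq\lambda(\varphi(u))$. We write $w\sim u$, $w\succ u$ or $w\nparallel u$ when the rank of $w$ is, respectively, equal to, strictly above, or incomparable with that of $u$.

PDFAs that encode the same preorder are *equivalent*. A PDFA is *canonical* if no equivalent one has fewer states; all its states are then reachable. An *isomorphism* of PDFAs is a renaming of states and ranks. An isomorphic copy of a canonical PDFA is therefore equivalent to it and canonical.

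**Definition 2.** A *sample* is a finite set $S\subseteq\Sigma^*\times\Sigma^*\times\{0,1,\perp\}$. The triples $(w,u,0)$, $(w,u,1)$ and $(w,u,\perp)$ are *true* in $\mathcal A$ when $w\sim u$, $w\succ u$ and $w\nparallel u$, respectively. If all its triples are true, $S$ is *consistent with*, or *drawn from*, $\mathcal A$. The set of words occurring in $S$ is $W_S$.

**Example 1** (from [8]). Let $\Sigma=\{a,b\}$, and let the states $00,10,01,11$ record the parities of the numbers of $a$'s and $b$'s read. State $00$ has rank blue, state $11$ has rank green, and the other two have rank orange. Blue and green are incomparable, and both lie above orange.

> **Problem (Learning Preference Model).**
> *Input:* a sample drawn from an unknown PDFA.
> *Output:* an equivalent PDFA.

## 3 Algorithm Description

This section restates the algorithm of [8] in terms of partitions.

The ranks are computed first. Let $O_S$ be the set of connected components of the undirected graph on $W_S$ with an edge for each $(w,u,0)\in S$. Let $\lambda_S(w)$ be the component of $w\in W_S$. Let $\succeq_S$ be the reflexive and transitive closure of
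$$\{(\lambda_S(w),\lambda_S(u)) \mid (w,u,1)\in S\}.$$

The *prefix tree* $\mathrm{PT}_S$ has the state set
$$P=\mathrm{Pref}(W_S)=\{u_0<u_1<\dots<u_r\}$$
and the initial state $u_0=\epsilon$. It has an $a$-transition from $v$ to $va$ whenever $va\in P$. Words of $W_S$ are ranked by $\lambda_S$, and the other states are unranked.

**Definition 3.** A partition $\pi$ of $P$ is

- *deterministic* if $va$ and $xa$ share a block whenever $v$ and $x$ do and $va,xa\in P$;
- *ranking-consistent* if words of $W_S$ that share a block have the same rank;
- *admissible* if it has both properties.

For admissible $\pi$, the *quotient* $\mathrm{PT}_S/\pi$ has the blocks as states and starts in the block of $\epsilon$. For each $va\in P$ it has an $a$-transition from the block of $v$ to the block of $va$. Its ranks are $(O_S,\succeq_S)$, and a block takes the rank of its words in $W_S$, if it has any.

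The *deterministic join* $DJ(\pi,B,B')$ first unites the blocks $B$ and $B'$. Then, as long as some $v,x$ share a block while $va,xa\in P$ do not, it unites the blocks of $va$ and $xa$. These forced unions may be made in any order. The join is *rejected* if some union, the first included, violates ranking-consistency. Otherwise it is *accepted* and returns the final partition, which is admissible. It terminates because each union lowers the number of blocks.

The *name* of a block is its least word, and blocks are ordered by their names.

> **Algorithm 1** (LearnPDFA [8])
>
> 1. Let $\pi_0$ be the partition of $P$ into singletons.
> 2. For $i=1,\dots,r$, perform *round* $i$:
>    - If $u_i$ is the name of a block $B'$ of $\pi_{i-1}$, try $DJ(\pi_{i-1},B,B')$ for the blocks $B<B'$ in increasing order. Let $\pi_i$ be the first accepted result.
>    - If $u_i$ is not a name, or no join is accepted, let $\pi_i=\pi_{i-1}$.
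> 3. Return $\mathrm{PT}_S/\pi_r$.

Every $\pi_i$ is admissible and refines all later ones. In particular, a word that stops being a name never becomes one again.

**Definition 4.** Words $w,u\in P$ *conflict* if there is a word $y$ with $wy,uy\in W_S$ and $\lambda_S(wy)\ne\lambda_S(uy)$.

**Lemma 1.** *Let $B,B'$ be distinct blocks of an admissible partition $\pi$, and let $w\in B$ and $u\in B'$.*

*(a) If $w$ and $u$ conflict, then $DJ(\pi,B,B')$ is rejected.*

*(b) If $\pi$ refines an admissible partition $\theta$ in which $w$ and $u$ share a block, then $DJ(\pi,B,B')$ is accepted and its result refines $\theta$.*

**Proof.** (a) Let $y$ witness the conflict. An accepted join would give an admissible partition in which $w$ and $u$ share a block. By determinism, applied letter by letter, so would $wy$ and $uy$. This contradicts ranking-consistency.

(b) The first union takes place inside a block of $\theta$. So does each forced union: if the current partition refines $\theta$ and has $v,x$ in one block, then $va,xa\in P$ share a block of $\theta$, because $\theta$ is deterministic. No block of $\theta$ contains two different ranks, so the join is accepted. $\square$

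The converse of (a) fails in general. If $W_S=\{\epsilon,aa\}$ and these two words have different ranks, then $\epsilon$ and $a$ do not conflict, yet their join is rejected. This is why we certify acceptance by a whole partition $\theta$.

## 4 Identification in the limit

Fix a canonical PDFA $\mathcal A$ and a sample $S$ drawn from it. The next three definitions are from [8].

**Definition 5.** The *shortest prefix* $\mathrm{SP}(q)$ of a state $q$ is the least word $w$ with $\varphi(w)=q$. The set of shortest prefixes and the *nucleus* are
$$\mathrm{SP}=\{\mathrm{SP}(q)\mid q\in Q\},\qquad \mathrm{NU}=\{\epsilon\}\cup\{xa\mid x\in\mathrm{SP},\ a\in\Sigma\}.$$

**Definition 6.** The *closure* $S^\circ$ is the least superset of $S$ that contains $(w,w,0)$ for all $w\in W_S$ and obeys these rules:

- $(w,u,b)$ gives $(u,w,b)$, for $b\in\{0,\perp\}$;
- $(w,v,1)$ and $(v,u,1)$ give $(w,u,1)$;
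- $(w,v,0)$ and $(v,u,b)$ give $(w,u,b)$, as do $(w,v,b)$ and $(v,u,0)$, for every $b$.

**Definition 7.** The sample $S$ is *characteristic* if the following hold.

- **(C1)** $\mathrm{NU}\subseteq P$.
- **(C2)** If $w\in\mathrm{SP}$, $u\in\mathrm{NU}$ and $\varphi(w)\neq\varphi(u)$, then there is $y$ with $wy,uy\in W_S$ such that $S^\circ$ contains $(wy,uy,1)$, $(uy,wy,1)$ or $(wy,uy,\perp)$.
- **(C3)** $\varphi(W_S)=Q$.
- **(C4)** Let $w,u\in W_S$. If $w\sim u$, then $(w,u,0)\in S^\circ$. If $w\succ u$, then $(w,u,1)\in S^\circ$. If $w\nparallel u$, then none of $(w,u,0)$, $(w,u,1)$, $(u,w,1)$ is in $S^\circ$.

From now on $S$ is characteristic. Then
$$\mathrm{SP}\subseteq\mathrm{NU}\subseteq P. \tag{1}$$
Indeed, $\epsilon\in\mathrm{NU}$. If $va\in\mathrm{SP}$ and $x=\mathrm{SP}(\varphi(v))$, then $xa\le va$ and both words reach the same state, so $va=xa\in\mathrm{NU}$. The second inclusion is (C1).

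Define the *target partition* $\pi_{\mathcal A}$ of $P$ by putting $w$ and $u$ in one block iff $\varphi(w)=\varphi(u)$. The argument has three steps.

- Lemma 2 shows that $\pi_{\mathcal A}$ is admissible and that its quotient is $\mathcal A$. No merging is involved.
- Lemma 3 locates the block names, provided the current partition refines $\pi_{\mathcal A}$.
- Theorem 1 shows that this refinement persists and ends in equality.

**Lemma 2.**

*(a) The partition $\pi_{\mathcal A}$ is admissible, and $\mathrm{PT}_S/\pi_{\mathcal A}$ is isomorphic to $\mathcal A$.*

*(b) If $w\in\mathrm{SP}$, $u\in\mathrm{NU}$ and $\varphi(w)\ne\varphi(u)$, then $w$ and $u$ conflict.*

**Proof.** We first identify the ranks. Every $(w,u,b)\in S^\circ$ is true in $\mathcal A$, has $\lambda_S(w)=\lambda_S(u)$ if $b=0$, and has $\lambda_S(w)\succeq_S\lambda_S(u)$ if $b=1$. This holds for the initial triples of Definition 6, and each rule preserves it. Together with (C4), it gives the forward implications in
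$$w\sim u\iff\lambda_S(w)=\lambda_S(u),\qquad w\succeq u\iff\lambda_S(w)\succeq_S\lambda_S(u)$$
for $w,u\in W_S$. The backward implications hold because the components and $\succeq_S$ are generated by true triples.

Hence $\lambda_S(w)\mapsto\lambda(\varphi(w))$ is a well-defined order embedding of $O_S$ into $O$. It is onto by (C3) and the surjectivity of $\lambda$. We identify the two ordered sets, so that
$$\lambda_S(w)=\lambda(\varphi(w))\quad\text{for all } w\in W_S. \tag{2}$$

(a) The partition $\pi_{\mathcal A}$ is deterministic because $\varphi(va)=\delta(\varphi(v),a)$, and it is ranking-consistent by (2). By (C3) and (2), each state $q$ has a block, and that block has rank $\lambda(q)$. By (C1), $\mathrm{SP}(q)a\in P$ for every letter $a$, so the block of $q$ has an $a$-transition to the block of $\delta(q,a)$. The initial block is that of $q_0$.

(b) The triple supplied by (C2) is true in $\mathcal A$, so $wy\not\sim uy$. By (2), $\lambda_S(wy)\ne\lambda_S(uy)$. $\square$

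**Lemma 3.** *Suppose that $\pi_i$ refines $\pi_{\mathcal A}$.*

*(a) Every name $u_j$ of $\pi_i$ with $j\le i$ belongs to $\mathrm{SP}$.*

*(b) If $i<r$ and $u_{i+1}$ is a name of $\pi_i$, then $u_{i+1}\in\mathrm{NU}$.*

**Proof.** (a) Suppose that $w=\mathrm{SP}(\varphi(u_j))<u_j$. Then $j\geq 1$, and $w\in P$ by (1). The partition $\pi_{j-1}$ refines $\pi_i$, so it refines $\pi_{\mathcal A}$ and has $u_j$ as a name. By Lemma 1(b) with $\theta=\pi_{\mathcal A}$, the join of the block of $u_j$ with the earlier block of $w$ would be accepted. So round $j$ accepts some join, and $u_j$ stops being a name. This is a contradiction.

(b) Write $u_{i+1}=va$, and let $x$ be the name of the block of $v$. Then $x\le v\le u_i$, so $x\in\mathrm{SP}$ by (a), and $xa\in\mathrm{NU}\subseteq P$. By determinism, $xa$ lies in the block of $va$. Since $xa\le va$ and $va$ is a name, $va=xa\in\mathrm{NU}$. $\square$

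**Theorem 1** (Rahmani and Fu [8, Theorem 3]). *Let $S$ be a characteristic sample drawn from a canonical PDFA $\mathcal A$, and let $m=\sum_{w\in W_S}|w|$. Algorithm 1 returns a PDFA isomorphic to $\mathcal A$, and can be implemented in time $\mathcal O(m^3|\Sigma|^2+|S|^3)$.*

**Proof.** We show by induction that every $\pi_i$ refines $\pi_{\mathcal A}$. This is clear for $\pi_0$. Assume it for $\pi_i$, and consider a join tried in round $i+1$, between blocks named $w<u=u_{i+1}$. By Lemma 3, $w\in\mathrm{SP}$ and $u\in\mathrm{NU}$.

- If $\varphi(w)\ne\varphi(u)$, the names conflict by Lemma 2(b), and the join is rejected by Lemma 1(a).
- If $\varphi(w)=\varphi(u)$, the join is accepted and its result refines $\pi_{\mathcal A}$, by Lemma 1(b).

So $\pi_{i+1}$ refines $\pi_{\mathcal A}$, which completes the induction.

By Lemma 3(a), all names of $\pi_r$ are shortest prefixes, so they reach distinct states. No two blocks of $\pi_r$ therefore lie in the same block of $\pi_{\mathcal A}$. Hence $\pi_r=\pi_{\mathcal A}$, and the output is isomorphic to $\mathcal A$ by Lemma 2(a).

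We turn to the running time. Note that $|Q|\le|P|\le m+1$ and $|W_S|\le2|S|$. Reading $S$ and building the tree, with its states listed in order, takes time $\mathcal O(|S|m+m|\Sigma|)$. Computing $O_S$ and $\succeq_S$ takes time $\mathcal O(|S|^3)$.

By Lemma 3(a), each of the at most $m$ rounds tries at most $|Q|$ joins. To evaluate a join, first test the two names for a conflict by traversing their subtrees in parallel, in time $\mathcal O(m|\Sigma|)$. If they conflict, report rejection at once. By Lemma 1(a), this answer is correct on every sample.

Otherwise carry out the unions. By the two cases above, such a join is always accepted. No union is ever undone, so the whole run makes at most $m$ unions. After each one, a pass over the tree updates the blocks and finds the next forced union, if any, in time $\mathcal O(m|\Sigma|)$.

Since $|S|m\le|S|^2+m^2$, the total time is
$$\mathcal O(|Q|\,m^2|\Sigma|+|S|^3).$$
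As $|Q|\le m+1$, this is within the stated bound. $\square$

The consequence for the decision problem, stated in [8], follows as well.

**Corollary 1.** *Given a sample $S$ that is promised to be characteristic and an integer $k$, one can decide in polynomial time whether some PDFA with at most $k$ states is consistent with $S$.*

**Proof.** The rules of Definition 6 preserve truth in any PDFA. So, by (1) and (C2), distinct words of $\mathrm{SP}$ reach distinct states in every PDFA consistent with $S$. The smallest consistent PDFA thus has exactly $|Q|$ states, and Theorem 1 computes this number. $\square$

## 5 Case Study

For the PDFA of Example 1,
$$\mathrm{SP}=\{\epsilon,a,b,ab\},\qquad \mathrm{NU}=\mathrm{SP}\cup\{aa,ba,bb,aba,abb\}.$$
Let $S$ consist of all true triples on $\mathrm{NU}\cup\{abaa,abba\}$. Conditions (C1), (C3) and (C4) are immediate. In (C2), take $y=a$ when both words are orange and $y=\epsilon$ otherwise. The table shows the run.

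| Word processed | Names rejected | Name accepted | Forced union |
|---|---|---|---|
| $a$ | $\epsilon$ | none | none |
| $b$ | $\epsilon,a$ | none | none |
| $aa$ | none | $\epsilon$ | none |
| $ab$ | $\epsilon,a,b$ | none | none |
| $ba$ | $\epsilon,a,b$ | $ab$ | none |
| $bb$ | none | $\epsilon$ | none |
| $aba$ | $\epsilon,a$ | $b$ | $abaa$ with $ba$ |
| $abb$ | $\epsilon$ | $a$ | $abba$ with $aa$ |

The two words outside the nucleus are no longer names when their rounds begin, as Lemma 3(b) requires. The final blocks are
$$\{\epsilon,aa,bb,abba\},\quad\{a,abb\},\quad\{b,aba\},\quad\{ab,ba,abaa\}.$$
They are the blocks of $\pi_{\mathcal A}$ for the states $00$, $10$, $01$ and $11$.

## 6 Conclusions and Future Work

The identification theorem for preference automata follows from one invariant: the current partition refines the target partition. This invariant guarantees that correct joins are accepted. That in turn confines the algorithm to the pairs of words covered by (C2), where incorrect joins are rejected. Neither the order of the candidate blocks within a round nor the order of the forced unions matters.

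As in [8], the guarantee applies to characteristic samples and not to all their consistent extensions, since a true comparison involving a new word can destroy (C4). That condition is used only to identify the ranks in Lemma 2. A learner that merges ranks as well as states might need a weaker condition, one that is preserved as data are added.
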